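# The Exact Cost of Sequential Regression Estimation with Assigned Risk and No Smoothness Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Wald problem asks for an estimator with assigned mean integrated squared error (MISE) $\varepsilon$ and the least mean stopping time. We solve it for controlled regression when design points may be chosen and repeated, and the assigned risk must hold for every bounded regression function. Let $n^*$ be the sample size of an oracle who knows the smoothness class, and let $\ell=\sqrt{2/(\pi e)}\,\sigma^2\varepsilon^{-1}\ln(1/\varepsilon)$. For Gaussian errors, the minimax mean stopping time over a Sobolev or analytic class is asymptotically $n^*$ if $n^*\ge\ell$, and $\ell\exp(n^*/\ell-1)$ otherwise. Thus the guarantee is free for Sobolev classes and for multivariate analytic classes. For a univariate analytic class with exponent $c$ it is free if and only if $c\le\sqrt{\pi e/2}$, and no procedure with a bounded number of stages attains even the optimal rate. The optimal procedures know neither the parameters of the class nor the noise level.

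**Keywords:** Adaptation; Bernoulli factory; Minimax; MISE; Optimal stopping; Sequential design.

**Subject Classifications:** 62G08; 62L05; 62L12.

## 1 Introduction

An experimenter wants to sample until a regression estimate reaches a prescribed accuracy, and no longer. For a parameter this problem goes back to Stein (1945) and Wald (1947). For a curve the benchmark is an oracle who knows the smoothness class and can compute the required sample size in advance.

Efromovich (1995) proved that, for Sobolev classes of unknown order $\alpha$, the oracle can be matched only if $\alpha$ is confined to a range $\gamma<\alpha\le2\gamma$. The same obstacle limits confidence balls, see Li (1989), Cai and Low (2006), Robins and van der Vaart (2006) and Bull and Nickl (2013). Efromovich (2022), the starting point of this paper, showed that for analytic classes a two-stage procedure does match the oracle. Its predictors are independent, and its guarantee holds within each fixed analytic class.

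In a controlled experiment one can also return to a design point and decide from the responses how long to stay there. We allow this, require the assigned risk to hold without any smoothness, and find the exact cost of that requirement. The answer reverses the known picture: differentiable functions can be handled at the oracle's cost, while the smoothest analytic functions cannot.

The observations are
$$Y_l=m(\mathbf X_l)+\sigma(\mathbf X_l)\xi_l,\qquad \mathbf X_l\in R:=[0,1]^k, \tag{1.1}$$
where the errors are iid and $\xi_l$ is independent of $\mathbf X_l$ and of the past. For each $\varepsilon$, a *procedure* consists of a possibly randomized rule for choosing $\mathbf X_l$ from earlier observations, a stopping time $T$, and an estimate $\hat m$. It has $S$ *stages* if the points are chosen in at most $S$ batches, each fixed before its responses are seen.

Write $\|\cdot\|$ for the norm of $L_2(R)$. A procedure is *universal* if for every $B<\infty$, as $\varepsilon\to0$,
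$$\sup_{|m|\le B}\mathbb E\|\hat m-m\|^2\le\varepsilon(1+o(1)). \tag{1.2}$$
The supremum is over all Borel functions bounded by $B$. For small $\varepsilon$ the procedure must stop almost surely under each of them.

Smoothness enters only through the stopping time. Let $\varphi_0=1$ and $\varphi_i(x)=\sqrt2\cos(\pi ix)$, let $\varphi_{\mathbf i}$ be the tensor products, and let $\theta_{\mathbf i}$ be the Fourier coefficients of $m$. As in Efromovich (2022), we consider the classes $\mathcal F=\{m:\sum a_{\mathbf i}\theta_{\mathbf i}^2\le Q\}$ with
$$a_{\mathbf i}=1+\sum_{r=1}^k(1+\pi i_r)^{2\alpha_r}\qquad\text{or}\qquad a_{\mathbf i}=1+\sum_{r=1}^k(1+i_r)^{2b_r}e^{c_ri_r}. \tag{1.3}$$
The first is a Sobolev class, for which we assume $\alpha:=(\sum\alpha_r^{-1})^{-1}>1/2$. The second is the analytic class $\mathcal A(\mathbf b,\mathbf c,Q)$, with all $c_r>0$. Both consist of uniformly bounded continuous functions.

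For a design density $f$ set $d:=\int_R\sigma^2/f$. The oracle's sample size $n^*=n^*(\varepsilon,\mathcal F)$ is the least $n$ for which the risk of Pinsker (1980),
$$\mathcal R_n:=\inf_{\omega}\sup_{m\in\mathcal F}\Big\{\sum(1-\omega_{\mathbf i})^2\theta_{\mathbf i}^2+dn^{-1}\sum\omega_{\mathbf i}^2\Big\},$$
is at most $\varepsilon$. The smallest weights with squared bias at most $sQ\varepsilon$ on $\mathcal F$ are
$$\omega_{\mathbf i}(s)=(1-\sqrt{s\varepsilon a_{\mathbf i}})^+,\qquad\text{so that}\qquad n^*\sim\inf_{0<s<1/Q}\frac{d\sum\omega_{\mathbf i}^2(s)}{(1-sQ)\varepsilon}. \tag{1.4}$$
For a Sobolev class, Riemann sums give $n^*\sim\text{const}\cdot\varepsilon^{-1-1/(2\alpha)}$, with optimal $sQ=1/(2\alpha+1)$. For an analytic class, $n^*\sim d\varepsilon^{-1}\ln^k(1/\varepsilon)/\prod c_r$.

To state the main result, let $\sigma$ be constant, let the errors be standard normal, and take $f\equiv1$. With $\zeta$ standard normal, define
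$$\kappa:=\mathbb E(\zeta^2-1)^+=\sqrt{\frac2{\pi e}},\qquad \ell:=\kappa\sigma^2\,\frac{\ln(1/\varepsilon)}{\varepsilon},\qquad \Psi(a):=\sup_{s\ge0}(a+s)e^{-s}=\begin{cases}a,&a\ge1,\\ e^{a-1},&a\le1.\end{cases}$$
We prove that for every class (1.3),
$$\boxed{\ \text{the least possible }\ \sup_{m\in\mathcal F}\mathbb E\,T\ \text{ of a universal procedure is }\ \ell\,\Psi(n^*/\ell)\,(1+o(1)).\ } \tag{1.5}$$

Several ideas used below have precedents.

- Products of repeated observations estimate a squared mean without knowledge of the variance. Carpentier et al. (2018) and Lee and Barber (2021) use repeated observations for inference.
- Spreading queries over many scales of a discrepancy is Levin's strategy in property testing, see Berman et al. (2014) and Goldreich (2017).
- Sequential sampling from a population of coins or arms is studied by Jamieson et al. (2016), Lee and Valiant (2021) and Wang et al. (2022), with bounds up to constant or logarithmic factors.
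- Our replication rule is a Bernoulli factory of the reverse-martingale type introduced by Nacu and Peres (2005) and Łatuszyński et al. (2011).
- Square-root boundaries and self-similar stopping problems go back to Breiman (1967) and Shepp (1969).

To our knowledge, formula (1.5), the constant $\kappa$ in this role, and the resulting phase transition are new.

Section 2 presents the lower bounds and Section 3 the procedures that attain them. Section 4 contains the proofs, and Section 5 concludes.

Throughout, $q:=\ln(1/\varepsilon)$ and $L:=\lceil\ln q\rceil$. Limits are taken as $\varepsilon\to0$, and inequalities are asserted for small $\varepsilon$. We write $[y]_A$ for $y$ truncated to $[-A,A]$, $I(\cdot)$ for the indicator, and $\phi$ for the standard normal density, so that $\kappa=2\phi(1)$. We set $0/0:=0$. Generic constants $C$ may depend on the class, on $B$ and on the nuisance functions, but not on $\varepsilon$.

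## 2 Lower bounds for universal procedures

Our procedures are universal under the first assumption below. Exact optimality is established under the second.

**Assumption 1.** *The functions $m$ and $\sigma$ are Borel, $|m|\le B$ and $0<\sigma\le B$. The error $\xi$ is symmetric, with unit variance and finite fourth moment. The design density $f$ is known and bounded away from zero.*

**Assumption 2.** *In addition, $\sigma$ is constant, $\xi$ is standard normal, and $f\equiv1$.*

The density $f$ defines the benchmark $n^*$ and the main sample of Section 3. It does not restrict the designs in the next theorem.

**Theorem 1 (Lower Bounds).** *Let Assumption 2 hold. Every universal procedure, even one that knows $\sigma$ and $\mathcal F$, has the following properties.*

*(i) For every bounded $m_0$, $\ \mathbb E_{m_0}T\ge e^{-1}\ell\,(1+o(1))$.*

*(ii) For every class (1.3), $\ \sup_{m\in\mathcal F}\mathbb E\,T\ge\ell\,\Psi(n^*/\ell)(1+o(1))$.*

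*(iii) If the number of stages is bounded, then $\mathbb E_{m_0}T/\ell\to\infty$ for every bounded $m_0$.*

The form of $\Psi$ has a simple explanation. A discrepancy of squared norm $h\varepsilon$ may be low and wide or high and narrow, and there are of order $q$ different heights to examine. We show that for some height a procedure of mean length $n$ overlooks the discrepancy with probability at least about $e^{-hn/\ell}$. In that case it suffers the loss $h\varepsilon$ in addition to the estimation error $\varepsilon n^*/n$. Hence $(n^*/n+h)e^{-hn/\ell}\le1$ for all $h\ge0$, which is (ii).

The proof also shows that $\sup_{\mathcal F}\mathbb ET\ge n^*(1+o(1))$ when the risk is assigned on $\mathcal F$ only. So under Assumption 2 the oracle gains nothing from the freedom to choose and repeat points.

For $k=1$ and $\mathcal F=\mathcal A(b,c,Q)$ we have $n^*/\ell\to1/(c\kappa)$. The bound therefore exceeds $n^*$ exactly when
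$$c>1/\kappa=\sqrt{\pi e/2}=2.066\ldots$$
By (iii), Stein's two-stage method cannot be both universal and rate optimal on any univariate analytic class. This does not contradict Efromovich (2022), where (1.2) is not required.

## 3 Sequential estimation with assigned MISE

Both procedures are built from one experiment, which we call a *probe* of a function $\tilde m$ with $|\tilde m|\le L$. Set $K:=3L$ and $t^*:=\lceil L^2/\varepsilon\rceil$. Draw $\mathbf X$ uniformly from $R$ and observe responses $Y_1,Y_2,\dots$ at this one point. Put
$$Z_l:=[Y_l-\tilde m(\mathbf X)]_K,\qquad U_t:=\frac2{t(t-1)}\sum_{1\le i<j\le t}Z_iZ_j .$$
Let $\bar Z_t$ be the mean of $Z_1,\dots,Z_t$, and let $U_t^{(i)}$ be the U-statistic of these values with $Z_i$ left out. After its $t$th observation the probe *survives* with probability
$$p_2:=\frac{U_2^+}{K^2},\qquad p_t:=\frac{U_t^+}{t^{-1}\sum_{i\le t}(U_t^{(i)})^+}\quad(t\ge3). \tag{3.1}$$
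Since $U_t$ is the average of the $U_t^{(i)}$, we have $p_t\le1$. The probe ends when it first fails to survive, or after step $t^*$. It is *positive* if it survives step $t^*$.

Lemma 4 shows that the probability of surviving step $t$ is exactly $K^{-2}\mathbb EU_t^+$, whatever the error distribution. Hence a probe is positive with probability about $K^{-2}\|m-\tilde m\|^2$. When $\tilde m$ is accurate, its mean length is about $K^{-2}\kappa\sigma^2q$.

An *audit of intensity* $\lambda$ runs up to $\lceil\lambda K^2/\varepsilon\rceil$ independent probes. It rejects $\tilde m$ as soon as more than $\lambda(1+2/L)$ of them are positive, and otherwise accepts it.

**The first procedure.** Collect a main sample with iid predictors of density $f$. For $j\ge0$ set
$$n_j:=\lceil\varepsilon^{-1}qL^{12}(1+1/L)^j\rceil,\qquad \nu_j:=\lfloor L^4(1+1/L)^{j/3}\rfloor .$$
At step $j$, compute a list of at most $\nu_j$ estimates, bounded by $L$, from the first $n_j$ observations of the main sample. Audit each with intensity $\nu_j$ on new observations. Stop at the first acceptance and report the accepted estimate. The time $T$ counts all observations.

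The lists may come from any method. Let $J^*$ be the first step from which on every list contains an estimate with squared error at most $(1+1/L)\varepsilon$. Only an oracle who knows $m$ itself could identify this step.

For the classes (1.3) we use *series lists*. Given weights $\omega$ and a sample size $n$, set $n':=\lfloor n/L\rfloor$ and
$$\tilde m:=\Big[\sum_{\mathbf i}\omega_{\mathbf i}\varphi_{\mathbf i}\,\frac1{n'}\sum_{l\le n'}\frac{Y_l\varphi_{\mathbf i}(\mathbf X_l)}{f(\mathbf X_l)}\Big]_L,\qquad \hat\theta_{\mathbf i}:=\int_R\tilde m\varphi_{\mathbf i}+\frac1{n-n'}\sum_{n'<l\le n}\frac{(Y_l-\tilde m(\mathbf X_l))\varphi_{\mathbf i}(\mathbf X_l)}{f(\mathbf X_l)} .$$
The estimate is $\hat m_{\omega,n}:=[\sum\omega_{\mathbf i}\hat\theta_{\mathbf i}\varphi_{\mathbf i}]_L$. The subtraction of a pilot estimate follows Efromovich (2022).

Consider the weights (1.4) for both families (1.3), with $\mathbf b=0$ and with parameters $(s,\alpha_1,\dots,\alpha_k)$ or $(s,c_1,\dots,c_k)$. Enumerate those whose parameters lie in $\{i2^{-u}:1\le i\le4^u\}$, successively for $u=1,2,\dots$. The $j$th series list uses the first $\nu_j$ of these weights.

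**Theorem 2 (Matching the Oracle).** *Let Assumption 1 hold.*

*(i) For arbitrary lists, uniformly over $|m|\le B$,*
$$\mathbb E\{\|\hat m-m\|^2I(T<\infty)\}\le\varepsilon(1+o(1)),\qquad \mathbb E\,T\le(1+o(1))\,\mathbb E\,n_{J^*}.$$

*(ii) With the series lists the procedure is universal, and for every class (1.3),*
$$\sup_{m\in\mathcal F}\mathbb E\,T\le(1+o(1))\max\{n^*,\ \varepsilon^{-1}qL^{12}\}.$$

The maximum equals $n^*$ for all Sobolev classes, and for all analytic classes with $k\ge2$. One procedure thus matches the oracle on all of them, with an unknown scale function that need not be continuous. The probes use a vanishing share of the observations.

**The second procedure.** It remains to treat analytic classes with $k=1$. Here estimating and auditing have costs of the same order, so the same observations must serve both purposes. Set
$$\tau^2:=\varepsilon q^{1/2},\qquad D:=L^2\lceil q/L\rceil,\qquad t':=\lceil\varepsilon^{-1}q^{-4}\rceil .$$

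1. Take two independent samples of size $n_p:=\lceil q/(L\varepsilon)\rceil$ with uniform predictors. Let $\tilde\theta_i$ and $\tilde\theta_i'$ be their sample means of $Y\varphi_i(X)$, and let $\tilde m:=[\sum_{i<D}\tilde\theta_i\varphi_i]_L$. Let $\hat J$ be the least positive multiple of $\lceil q/L\rceil$ with $\sum_{\hat J\le i<D}\tilde\theta_i\tilde\theta_i'\le\varepsilon/L^2$. This is a variant of the cutoff of Efromovich (2022). Put
$$\hat a:=\hat J/(\kappa q),\qquad\lambda:=\Psi(\hat a),\qquad\rho:=\hat a/\lambda\le1 .$$
2. Run $M:=\lceil\lambda K^2/\varepsilon\rceil$ probes of $\tilde m$. A positive probe with $|\bar Z_{t^*}|>\tau/2$ is an *alarm*.
3. Keep the first $t'$ responses of each probe, or all of them if there are fewer. Let $\check m$ be their least squares fit by $\varphi_0,\dots,\varphi_{\hat J-1}$, of least norm if it is not unique. Set $\bar m:=\tilde m+[\check m-\tilde m]_{\tau/L}$.
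4. Draw $\lceil q^{3/4}\rceil$ new uniform points and take $t^*$ responses at each, with mean $\bar Y$. Let $\hat S$ be the average over these points of $\min\{(\bar Y-\bar m(X))^2,4\tau^2\}$.
5. If there is no alarm and $\hat S\le(\rho+L^{-1/2})\varepsilon$, report $\bar m$. Otherwise run the procedure of Theorem 2(ii) on new data, with $f\equiv1$ and assigned risk $\varepsilon/L$.

**Theorem 3 (The Critical Case).** *Let $k=1$. Under Assumption 1 the second procedure is universal. Under Assumption 2, for all $(b,c,Q)$,*
$$\sup_{m\in\mathcal A(b,c,Q)}\mathbb E\,T=\frac{\sigma^2\ln(1/\varepsilon)}{\varepsilon}\,(1+o(1))\times\begin{cases}1/c,&c\le\sqrt{\pi e/2},\\ \kappa\exp\{1/(c\kappa)-1\},&c\ge\sqrt{\pi e/2}.\end{cases}$$

Theorems 1–3 together give (1.5). Letting $c\to\infty$ shows that the bound in Theorem 1(i) is attained at every univariate cosine polynomial. The procedure never estimates $\sigma$, because the mean length of a probe is automatically proportional to $\sigma^2$.

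The same arguments give the exact cost of goodness-of-fit testing without smoothness.

**Corollary 1.** *Let Assumption 2 hold and fix $\beta\in(0,1)$. Consider sequential tests of $m=0$ whose level tends to zero, and whose probability of acceptance is at most $\beta+o(1)$ uniformly over $\{|m|\le B,\ \|m\|^2\ge\varepsilon\}$. Their least mean sample size under $m=0$ is $\ell\ln(1/\beta)(1+o(1))$.*

## 4 Proofs

The proof of Theorem 1 uses three lemmas. Define an even function $v$ by $v=0$ on $[-1,1]$ and
$$v(z):=(z^2-1)\int_1^z\frac{\phi(1)-y\phi(y)}{\kappa\,\phi(y)(y^2-1)^2}\,dy,\qquad z>1 .$$
Set $V(s,t):=t\,v(s/\sqrt t)$ for $t>0$, and $V(0,0):=0$.

**Lemma 1.** *The function $v$ is nonnegative, increases on $[1,\infty)$, and satisfies $v(z)\sim1/(2z^3\phi(z))$ as $z\to\infty$. If $t>0$ or $(s,t)=(0,0)$, then for $u\ge0$,*
$$\mathbb E\,V(s+\sqrt u\,\zeta,\ t+u)\le V(s,t)+u/(2\kappa). \tag{4.1}$$

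**Proof.** The function $y\phi(y)$ has its maximum at $y=1$, so the integrand is positive and extends smoothly to $y=1$. This gives monotonicity and $v(1)=v'(1)=0$. The asymptotics follow from $\phi(1)/\kappa=1/2$ and $\int_2^zy^{-4}\phi(y)^{-1}dy\sim z^{-5}\phi(z)^{-1}$.

For $z>1$ the definition gives
$$\phi(z)\{(z^2-1)v'-2zv\}=\{\phi(1)-z\phi(z)\}/\kappa .$$
Differentiating, we get $v''-zv'+2v=1/\kappa$. Hence $V_t+\frac12V_{ss}=I(s^2>t)/(2\kappa)$ off the curve $s^2=t$.

Since $v'$ is locally Lipschitz, Itô's formula applies. For a Brownian motion $w_u$ and $t>0$, the process $V(s+w_u,t+u)-u/(2\kappa)$ is a local supermartingale, bounded below on bounded time intervals. Fatou's lemma gives (4.1). For the origin, apply (4.1) at $(w_t,t)$ and note that $\mathbb EV(w_t,t)=t\,\mathbb Ev(\zeta)\to0$ as $t\to0$. ∎

Next we define the alternatives. Fix $h>0$ and divide $R$ into $H$ cells of equal volume. For $\delta\in[q\sqrt\varepsilon,1/q]$ put $p:=h\varepsilon/(\sigma\delta)^2$. Let $g$ be constant on the cells, with independent values equal to $\pm\sigma\delta$ with probability $p/2$ each, and to zero otherwise. Then $\mathbb Eg^2(\mathbf x)=h\varepsilon$ and $|g|\le\sigma/q$.

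Let $m_0$ be a function, possibly random but independent of $g$. Write $P_0$ and $P_\delta$ for the joint laws of $m_0$ and the data when $m=m_0$ and $m=m_0+g$, respectively. Let $\mathcal L:=dP_\delta/dP_0$ and $\mathcal K_\delta:=-\mathbb E_0\ln\mathcal L$.

**Lemma 2.** *Let Assumption 2 hold, let $T$ be bounded, and let $\mathbb E_0T\le n$. Then for some $\delta$ in the above range, $\mathcal K_\delta\le(1+o(1))hn/\ell$. If the number of stages is bounded, then $\mathcal K_\delta=o(n/\ell)$ for some such $\delta$.*

**Proof.** For a cell, let $t$ be the number of observations in it and $s$ the sum of $(Y_l-m_0(\mathbf X_l))/\sigma$ over them. Put $z:=s/\sqrt t$ and $\Lambda(u,z):=\cosh(uz)e^{-u^2/2}$. Then
$$\mathcal L=\prod_{\rm cells}\{1+p(\Lambda(\delta\sqrt t,z)-1)\}.$$
Under $P_0$ the sum of $\Lambda-1$ over the cells is a martingale with mean zero. With $\psi(y):=y-\ln(1+y)$ it follows that
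$$\mathcal K_\delta=\mathbb E_0\sum_{\rm cells}\psi\big(p(\Lambda(\delta\sqrt t,z)-1)\big).$$

By convexity, $\psi(py)/p$ increases in $p$. Also $p\le p_0:=h/(\sigma q)^2$, which tends to zero. The substitution $u=\delta\sqrt t$ therefore gives
$$\int_{q\sqrt\varepsilon}^{1/q}\mathcal K_\delta\frac{d\delta}\delta\le\frac{h\varepsilon}{\sigma^2}\,\mathbb E_0\sum_{\rm cells}t\,G(z),\qquad G(z):=\int_0^\infty\frac{\psi(p_0(\Lambda(u,z)-1))}{p_0}\frac{du}{u^3}. \tag{4.2}$$

For $y\ge-1$ and $p_0\le1/2$ we have $\psi(p_0y)/p_0\le\min(p_0y^2,|y|)$. For $u\le1$ we have $|\Lambda-1|\le u^2e^{|z|}$. Hence $G\to0$ uniformly on bounded sets. Moreover, for $z>0$,
$$G(z)\le e^{2z}+1+\tfrac12e^{z^2/2}\int_1^\infty e^{-(u-z)^2/2}u^{-3}du .$$
The right side does not depend on $\varepsilon$ and is equivalent to $v(z)$ as $z\to\infty$. So for every $\eta>0$ and every sufficiently large fixed $A$,
$$t\,G(z)\le(1+\eta)V(s,t)I(|z|>A)+o(1)\,t. \tag{4.3}$$

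Each observation changes one cell, so (4.1) gives $\mathbb E_0\sum V(s,t)\le n/(2\kappa)$. The range of $\delta$ has logarithmic length $(1+o(1))q/2$. The first assertion now follows from (4.2) and (4.3).

For the second assertion, consider one cell and one stage. Given the past, the stage moves $(s,t)$ to $(s',t'')$ with $t''$ fixed. The new standardized sum is $z'=\varrho z+\sqrt{1-\varrho^2}\,\zeta$, where $\varrho^2=t/t''$. We claim that there is an absolute constant $C_0\ge1$ such that, for all $A\ge2$ and $\eta>0$, some $A'\ge A$ satisfies
$$\mathbb E\{V(s',t'')I(|z'|>A')\}\le C_0V(s,t)I(|z|>A)+\eta t''. \tag{4.4}$$

The case $t''=t$ is trivial. Otherwise the density of $z'$ at $y$, divided by $\phi(y)$, equals
$$(1-\varrho^2)^{-1/2}\exp\Big\{\frac{z^2}2-\frac{(z-\varrho y)^2}{2(1-\varrho^2)}\Big\}. \tag{4.5}$$
Recall that $v(y)\phi(y)\le C|y|^{-3}$. There are three cases.

- Let $|z|\le A$ and $|y|\ge2A+2$. Then either $\varrho\le1/2$ or $|z-\varrho y|\ge1$, so (4.5) is bounded by a constant $C(A)$. For $A'\ge2A+2$ the left side of (4.4) is at most $C(A)t''/A'^2$.
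- Let $|z|>A$ and $\varrho>1/2$. Then $t''\le4t$ and $V(s,t)\ge tv(2)$, so (4.1) suffices.
- Let $|z|>A$ and $\varrho\le1/2$. Then (4.5) is at most $2\exp(\varrho|yz|-\varrho^2y^2/2)$. The region $\varrho|yz|\le1$ contributes at most $Ct''/A'^2$. With $u=\varrho|y|$, the rest contributes at most $Ct\int_{1/|z|}^\infty e^{u|z|-u^2/2}u^{-3}du\le Ct\,v(z)$.

This proves (4.4). Sum it over the cells and iterate over $S$ stages. For a sufficiently large fixed $A$ we get $\mathbb E_0\sum V(s,t)I(|z|>A)\le SC_0^S\eta n$. Since $\eta$ is arbitrary, (4.2) and (4.3) give the second assertion. ∎

**Lemma 3.** *As $J\to\infty$, the span of any $J$ consecutive functions $\varphi_i$ with $i\ge1$ contains $J(1-o(1))$ orthonormal functions $e_j$ such that $\sup_x\sum_je_j^2(x)\le J(1+o(1))$. The $o(1)$ terms depend only on $J$.*

**Proof.** Let $u:=\lceil\sqrt J\rceil$ and $w(x):=1-\cos^{2u}(\pi x)$, so that $0\le w\le\min\{1,u\sin^2(\pi x)\}$. Omit $2u$ indices at each end of the block. For the remaining indices the functions $w\varphi_i$ lie in the span, and
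$$\sum_i(w\varphi_i)^2\le w^2\,(J+1/|\sin\pi x|)\le J+u .$$
Their Gram matrix has eigenvalues in $[0,1]$, with average at least $1-2\int(1-w^2)=1-o(1)$. Thus all but $o(J)$ of the eigenvalues are $1-o(1)$. The normalized combinations given by the corresponding eigenvectors are the required functions. ∎

**Proof of Theorem 1.** Suppose that along a sequence $\varepsilon\to0$ the mean stopping time in question is at most $n$. Here $n=\lambda\ell$ for parts (i) and (iii) and for univariate analytic classes, and $n=\lambda n^*$ for the other classes, with a constant $\lambda>0$.

We may truncate $\hat m$ at a constant $B$ larger than $\sup|m_0|$, or than the bound on $\mathcal F$. Abort the procedure, and report zero, just before an observation or batch that would bring the total above $n^\dagger:=\lceil n/\varepsilon^2\rceil$. Whenever $\mathbb ET\le n$, this happens with probability at most $\varepsilon^2$. Take $H:=\lceil n^\dagger/\varepsilon^2\rceil$, so that the visited cells have total volume at most $\varepsilon^2$.

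*Analytic classes.* Fix $\gamma\in(0,1)$. Apply Lemma 3 to the frequencies $1,\dots,\lfloor\gamma q/c_r\rfloor$ and take tensor products. This gives orthonormal functions $e_1,\dots,e_N$ with
$$\sup\sum e_j^2\le N(1+o(1)),\qquad\sigma^2N=(\gamma^k+o(1))\,\varepsilon n^* .$$
Let $m_0=\sum\vartheta_je_j$, where the $\vartheta_j$ are independent normal variables with mean zero and variance $\varepsilon$.

When $m=m_0$, the posterior of $\vartheta$ is normal. The eigenvalues $\pi_j$ of its precision matrix have mean $\bar\pi\le\varepsilon^{-1}+(1+o(1))T/\sigma^2$. For $u>0$, the posterior mean of $\exp(-u\|\hat m-m_0\|^2/2)$ is at most
$$\prod_j(1+u/\pi_j)^{-1/2}\le(1+u/\bar\pi)^{-N/2}.$$
Taking $u=\bar\pi(1/\gamma-1)$, we see that $\|\hat m-m_0\|^2\le\gamma N/\bar\pi$ has probability at most $(\gamma e^{1-\gamma})^{N/2}=o(1)$.

From now on condition the prior on $|\vartheta|^2\le2N\varepsilon$, an event of probability $1-o(1)$. On the frequencies used we have $a_{\mathbf i}\le q^C\varepsilon^{-\gamma}$, so $m_0\in\mathcal F$. Let $\Omega$ be the event that the procedure is not aborted and
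$$\|\hat m-m_0\|^2\ge\frac{\gamma^2\sigma^2N}{T+\sigma^2/\varepsilon}.$$
Then $P_0(\Omega)\to1$.

Take $\delta$ from Lemma 2. Given $m_0$ and the data, the values of $g$ on unvisited cells keep their prior law. So on $\Omega$ the conditional expectation of $\|\hat m-m_0-g\|^2$ is at least
$$\|\hat m-m_0\|^2+h\varepsilon-C\varepsilon^2\ \ge\ F(T),\qquad F(t):=\frac{\gamma^2\sigma^2N}{t+\sigma^2/\varepsilon}+\gamma h\varepsilon .$$
We also allow $h=0$, with $g=0$ and $\mathcal L=1$. The lower bound $F(T)$ then holds by the definition of $\Omega$.

Universality and Jensen's inequality give
$$\varepsilon(1+o(1))\ge\mathbb E_0\{\mathcal LF(T)I(\Omega)\}\ge P_0(\Omega)\exp\{\mathbb E_0(\ln\mathcal L\mid\Omega)+\mathbb E_0(\ln F(T)\mid\Omega)\}.$$
Since $\mathbb E_0\mathcal L=1$, we have $\mathbb E_0\{I(\Omega^c)\ln\mathcal L\}\le-P_0(\Omega^c)\ln P_0(\Omega^c)=o(1)$. The function $\ln F$ is convex and decreasing, and $n\varepsilon\to\infty$. Therefore
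$$1+o(1)\ge\big(\gamma^{k+2}n^*/n+\gamma h\big)\exp\{-(1+o(1))\mathcal K_\delta\}. \tag{4.6}$$

For $k\ge2$ take $h=0$ and let $\gamma\to1$. This gives $\lambda\ge1$. For $k=1$ put $a:=1/(c\kappa)$. Lemma 2 and $\gamma\to1$ give $(a/\lambda+h)e^{-\lambda h}\le1$ for all $h\ge0$, that is, $\lambda\ge\Psi(a)$.

*Parts (i) and (iii).* Use the same argument with a fixed $m_0$ and $N=0$. Then (4.6) holds without the term $n^*/n$. The choice $h=1/\lambda$ gives $\lambda\ge1/e$. With a bounded number of stages we have $\mathcal K_\delta\to0$, and $h=2$ gives a contradiction for every finite $\lambda$.

*Sobolev classes.* We show that $\lambda\ge1$. By Pinsker (1980),
$$\mathcal R_n=\sum(\varsigma_{\mathbf i}^{-2}+n/\sigma^2)^{-1},\qquad\varsigma_{\mathbf i}^2=\sigma^2n^{-1}\big((ua_{\mathbf i})^{-1/2}-1\big)^+,$$
where $u$ solves $\sum a_{\mathbf i}\varsigma_{\mathbf i}^2=Q$. These are Riemann sums in the variables $u^{1/(2\alpha_r)}i_r$. In particular $u\asymp\varepsilon$ and $\mathcal R_n\sim\lambda^{-2\alpha/(2\alpha+1)}\varepsilon$.

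Fix $\eta>0$ and tile the positive frequencies by cubes of a large fixed side $J$. Keep the cubes on which $\eta\le ua_{\mathbf i}<1$. On these, $\max a_{\mathbf i}/\min a_{\mathbf i}\to1$ uniformly. By Lemma 3, each kept cube carries $N\ge(1-\eta)J^k$ orthonormal functions whose squares sum to at most $(1+\eta)N$. Give them independent centered normal coefficients with variance $\varsigma^2:=(1-\eta)\min\varsigma_{\mathbf i}^2$, the minimum being over the cube.

Under this prior, $\sum a_{\mathbf i}\theta_{\mathbf i}^2$ is bounded by a weighted sum of independent $\chi_1^2$ variables, with mean at most $(1-\eta+o(1))Q$ and weights $O(\varepsilon^{1/(2\alpha)})$. So the probability that $m\notin\mathcal F$ is smaller than any power of $\varepsilon$. The aborted procedure therefore has Bayes risk at most $\varepsilon(1+o(1))$ and Bayes mean length at most $n+1$.

A posterior variance is at least the reciprocal of the corresponding diagonal entry of the precision matrix. By Jensen's inequality the Bayes risk is at least
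$$\sum_{\rm cubes}N\{\varsigma^{-2}+(1+\eta)(n+1)/\sigma^2\}^{-1}.$$
The ratio of this Riemann sum to $\mathcal R_n$ tends to one as $\varepsilon\to0$ and then $\eta\to0$. Hence $\lambda\ge1$. Theorem 1 is proved. ∎

The upper bounds rest on the following properties of a probe.

**Lemma 4.** *Let Assumption 1 hold. Condition on the point $\mathbf X$ of a probe, and set $\Delta:=m(\mathbf X)-\tilde m(\mathbf X)$ and $\mu:=\mathbb EZ_1$. Let $2\le t\le t^*$.*

*(i) For every symmetric function $F\ge0$ of $Z_1,\dots,Z_t$,*
$$\mathbb E\{F\,I(\text{the probe survives step }t)\}=K^{-2}\,\mathbb E\{F\,U_t^+\}.$$

*(ii) $(1-B^2/L^2)|\Delta|\le|\mu|\le|\Delta|$, and $\mu^2\le\mathbb EU_t^+\le\mu^2+B^2/t$.*

*(iii) Under Assumption 2,*
$$\kappa\sigma^2-C(L^{-2}+t^{-1/2})\le t\,\mathbb EU_t^+\le t\Delta^2+\kappa\sigma^2+Ct^{-1/2}.$$

**Proof.** (i) Think of $Z_1,Z_2,\dots$ as generated in advance. Let $\mathcal E_t$ be generated by the unordered sample $\{Z_1,\dots,Z_t\}$ and by $Z_{t+1},Z_{t+2},\dots$. These sigma-fields decrease in $t$. It suffices to show that $\mathbb E(p_2\cdots p_t\mid\mathcal E_t)=K^{-2}U_t^+$. This holds for $t=2$. Since $p_t$ is $\mathcal E_t$-measurable, induction and exchangeability give
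$$\mathbb E(p_2\cdots p_t\mid\mathcal E_t)=\frac{p_t}{K^2}\,\mathbb E(U_{t-1}^+\mid\mathcal E_t)=\frac{p_t}{K^2t}\sum_{i\le t}(U_t^{(i)})^+=\frac{U_t^+}{K^2}.$$

(ii) The function $y\mapsto\mathbb E[y+\sigma\xi]_K$ vanishes at zero by symmetry. For $|y|\le2L$ its derivative lies between $1-B^2/L^2$ and $1$. This gives the first claim.

Truncation is a contraction, so $\sigma_Z^2:=\operatorname{Var}Z_1\le\sigma^2(\mathbf X)$. If $s_t^2$ is the unbiased sample variance, then $U_t=\bar Z_t^2-s_t^2/t$. Since $\mathbb EU_t=\mu^2$,
$$t\,\mathbb EU_t^+=t\mu^2+\mathbb E(s_t^2-t\bar Z_t^2)^+ , \tag{4.7}$$
and the second claim follows.

(iii) The central fourth moment of $Z_1$ is bounded, and $\sigma_Z^2\ge\sigma^2-CL^{-2}$. Hence $\mathbb E|s_t^2-\sigma_Z^2|\le Ct^{-1/2}$. The function $y\mapsto(\sigma_Z^2-y^2)^+$ has bounded variation, so the Berry–Esseen theorem shows that the last term of (4.7) equals
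$$\sigma_Z^2\,\mathbb E(1-(\zeta+y)^2)^++O(t^{-1/2}),\qquad y:=\sqrt t\,\mu/\sigma_Z .$$
The variable $|\zeta+y|$ is stochastically larger than $|\zeta|$. Therefore
$$\mathbb E(1-(\zeta+y)^2)^+\le\kappa,\qquad y^2+\mathbb E(1-(\zeta+y)^2)^+=\mathbb E((\zeta+y)^2-1)^+\ge\kappa .$$
These give the upper and the lower bound. ∎

If $N$ is the length of a probe, then Lemma 4(i) gives, for $2\le u\le t^*$,
$$\mathbb E\{\min(N,u)\mid\mathbf X\}=2+K^{-2}\sum_{t=2}^{u-1}\mathbb E(U_t^+\mid\mathbf X). \tag{4.8}$$

**Proof of Theorem 2.** (i) Consider an audit of intensity $\lambda\ge L^4$ of a function with squared error $s\varepsilon$. If all its probes were run, the number of positive ones would be binomial. By Lemma 4 its mean would lie between $\lambda s(1-2B^2/L^2)$ and $(\lambda+1)(s+B^2/L^2)$. Chernoff's inequalities give
$$\mathbb P(\text{reject})\le e^{-\lambda/(CL^2)}\ \ \text{if }s\le1+1/L,\qquad\mathbb P(\text{accept})\le e^{-\lambda s/(CL^2)}\ \ \text{if }s\ge1+3/L. \tag{4.9}$$

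By (4.8) and Lemma 4(ii), the mean length of one probe is at most
$$2+K^{-2}B^2\ln t^*+t^*\,\mathbb P(\text{positive}).$$
An audit sees at most $2\lambda$ positive probes. By Wald's identity its mean length is at most $C\lambda q/\varepsilon$, whatever the value of $s$.

Condition on the whole main sample, and note that $\sum_j\nu_j^3e^{-\nu_j/(CL^2)}=o(1)$. By (4.9), accepted estimates with $s\ge1+3/L$ contribute at most $\varepsilon\sum_j\nu_je^{-\nu_j/(CL^2)}=o(\varepsilon)$ to the risk. This proves the first inequality.

Let $J$ be the last step performed. The audits of step $j$ have mean total length at most $C\nu_j^2q/\varepsilon\le Cn_j/L^4$. Hence $\mathbb ET\le(1+C/L^3)\,\mathbb En_J$. Passing a step $j\ge J^*$ requires the rejection of an estimate with $s\le1+1/L$. So $J$ is finite almost surely on $\{J^*<\infty\}$, and
$$\mathbb En_J\le\mathbb En_{J^*}+\sum_jn_{j+1}e^{-\nu_j/(CL^2)}=\mathbb En_{J^*}+o(n_0).$$

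(ii) Fix finitely supported weights $\omega$ with values in $[0,1]$, and put
$$\beta:=\sum(\omega_{\mathbf i}-1)\theta_{\mathbf i}\varphi_{\mathbf i},\qquad W:=\sum\omega_{\mathbf i}^2,\qquad W_\sigma:=\int_R\frac{\sigma^2}f\sum\omega_{\mathbf i}^2\varphi_{\mathbf i}^2 .$$
Suppose that $\bar n\ge n_0$ satisfies
$$\|\beta\|^2+\frac{W_\sigma}{(1-1/L)\bar n}\le\varepsilon,\qquad W\le C\varepsilon\bar n. \tag{4.10}$$
We claim that for $n\ge\bar n$,
$$\mathbb P\{\|\hat m_{\omega,n}-m\|^2>(1+1/L)\varepsilon\}\le L^C\Big(\varepsilon+\frac1{\varepsilon\bar n}\Big)\Big(\frac{\bar n}n\Big)^2. \tag{4.11}$$

The pilot error $\Delta:=m-\tilde m$ satisfies $|\Delta|\le2L$ and $\mathbb E\|\Delta\|^2\le\|\beta\|^2+CLW/n$. Hence $\mathbb E\|\Delta\|^4\le L^C\varepsilon$.

Given the pilot, the error of the estimate before truncation is $\beta+\bar\chi$. Here $\bar\chi$ is the mean of $n-n'$ iid centered elements $\chi$ of $L_2(R)$. The basis is uniformly bounded, so for every $g$ of unit norm,
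$$\mathbb E\|\chi\|^2\le W_\sigma+CW\|\Delta\|^2,\qquad\mathbb E\|\chi\|^4\le L^CW^2,\qquad\mathbb E\langle\chi,g\rangle^2\le L^C,\qquad\mathbb E\langle\chi,g\rangle^4\le L^CW .$$
Expanding the sums and using $W\le n$, we obtain
$$\mathbb E\langle\beta,\bar\chi\rangle^4\le L^C\varepsilon^2/n^2,\qquad\operatorname{Var}\|\bar\chi\|^2\le L^CW/n^2 .$$

By (4.10), the event in (4.11) requires one of the three quantities
$$CW\|\Delta\|^2/n,\qquad2\langle\beta,\bar\chi\rangle,\qquad\|\bar\chi\|^2-\mathbb E(\|\bar\chi\|^2\mid\tilde m)$$
to exceed $\varepsilon/(3L)$. Markov's inequality, with powers 2, 4 and 2 respectively, proves (4.11).

If $\omega$ is used in every list with $n_j\ge\bar n$, then summing (4.11) with the factors $n_{j+1}$ gives
$$\mathbb En_{J^*}\le(1+o(1))\bar n+L^C(\varepsilon\bar n+\varepsilon^{-1})=(1+o(1))\bar n. \tag{4.12}$$

Fix a small $\varepsilon$ and any $|m|\le B$. Some enumerated weights satisfy $\|\beta\|^2\le\varepsilon/2$, because $\omega_{\mathbf i}(s)\to1$ as $s\to0$. Then (4.10) holds for all large $\bar n$, so $\mathbb ET<\infty$. Together with (i), this proves universality.

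Now fix $\eta>0$ and take $\bar n=(1+\eta)\max(n^*,n_0)$. We choose weights that serve the whole class.

- For an analytic class, fix dyadic $c_r'<c_r$ close to $c_r$. The corresponding coefficients satisfy $a'_{\mathbf i}\le Ca_{\mathbf i}$, so a small dyadic $s$ makes $\sup_{\mathcal F}\|\beta\|^2/\varepsilon$ as small as we wish. Also $W\sim q^k/\prod c_r'$. These weights are in every list, since $\nu_0\to\infty$.
- For a Sobolev class, $n_j\ge n^*$ implies $\nu_j\ge\varepsilon^{-1/C}$. These lists contain a parameter grid of mesh at most $\varepsilon^{1/C}$. Round the $\alpha_r$ and $s=1/((2\alpha+1)Q)$ down to this grid. The bound on the bias does not increase, and $W$ changes by a factor $1+o(1)$.

In both cases $W_\sigma\sim dW$. Indeed, $\int\sigma^2f^{-1}\varphi_{\mathbf i}^2\to d$ as $\min_ri_r\to\infty$ by the Riemann–Lebesgue lemma, and indices with bounded $\min_ri_r$ contribute $o(W)$. So (1.4) gives (4.10) uniformly over $\mathcal F$. Now apply (4.12) and let $\eta\to0$. Theorem 2 is proved. ∎

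**Proof of Theorem 3.** *Universality.* The fallback in step 5 stops almost surely and contributes $O(\varepsilon/L)$ to the risk. It remains to bound the contribution of $\bar m$.

Condition on step 1. Let $\Delta:=m-\tilde m$ and $A:=\{x:|\Delta(x)|>\tau\}$, and define $h$ by $h\varepsilon=\int_A\Delta^2$. At a point of $A$ we have $|\mu|\ge0.9\tau$. Since $U_{t^*}^+\le\bar Z_{t^*}^2$, Chebyshev's inequality gives
$$\mathbb E\{U_{t^*}^+I(|\bar Z_{t^*}|\le\tau/2)\}\le2B^2/t^*=o(\tau^2).$$
By Lemma 4, a probe at this point is an alarm with probability at least $\gamma K^{-2}\Delta^2$, where $\gamma<1$ is nonrandom and tends to one. Consequently
$$\mathbb P(\text{no alarm})\le e^{-\gamma\lambda h}. \tag{4.13}$$

Let $\bar S$ be the expectation of $\hat S$ given steps 1–3, and let $u:=\int\min\{(\bar m-m)^2,4\tau^2\}$. The triangle inequality in $L_2$ gives
$$|\sqrt{\bar S}-\sqrt u\,|\le B\sqrt\varepsilon/L. \tag{4.14}$$
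Since $|\bar m-\tilde m|\le\tau/L$, we have $|\bar m-m|\le(1+1/L)|\Delta|$ on $A$ and $|\bar m-m|\le2\tau$ elsewhere. Thus
$$\|\bar m-m\|^2\le(1+1/L)^2h\varepsilon+u\le(1+o(1))(h\varepsilon+\bar S)+o(\varepsilon). \tag{4.15}$$

The conditional variance of $\hat S$ is at most $4\varepsilon q^{-1/4}\bar S$. If $\bar S>(\rho+2L^{-1/2})\varepsilon$, then by Chebyshev's inequality the check in step 5 is passed with probability at most $CLq^{-1/4}\varepsilon/\bar S$. The excess of $\bar S$ over $(\rho+2L^{-1/2})\varepsilon$ therefore contributes $o(\varepsilon)$ to the risk. By (4.13) and (4.15),
$$\mathbb E\{\|\bar m-m\|^2I(\bar m\text{ is reported})\}\le(1+o(1))\,\varepsilon\,(\rho+h)e^{-\gamma\lambda h}+o(\varepsilon).$$
Finally, the choice $\lambda=\Psi(\hat a)$ gives
$$(\rho+h)e^{-\gamma\lambda h}\le\frac{(\hat a+\gamma\lambda h)e^{-\gamma\lambda h}}{\gamma\lambda}\le\frac1\gamma .$$
This proves (1.2).

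*Mean stopping time.* Let Assumption 2 hold and let $m\in\mathcal A(b,c,Q)$. Call an event *likely* if its complement has probability at most $L^Cq^{-1/4}$, uniformly over the class. Write $\Pi_J$ for the projection on $\varphi_0,\dots,\varphi_{J-1}$.

We have $\sup|m-\Pi_Dm|\le\varepsilon^2$. Moment bounds for sample means give
$$\mathbb E\int\Delta^4\le C(D^2/n_p^2+D^3/n_p^3+\varepsilon^8)\le L^C\varepsilon^2,\qquad\mathbb E\sup\Delta^2\le L^Cq\varepsilon. \tag{4.16}$$

Let $F_J:=\sum_{J\le i<D}\theta_i^2$. Its estimate in step 1 is unbiased, with variance at most
$$C(F_J/n_p+D/n_p^2)\le L^Cq^{-1}(\varepsilon F_J+\varepsilon^2).$$
Also $F_J\le\varepsilon/(2L^2)$ when $J\ge q/c+q/L$. Apply Chebyshev's inequality to the $L^2$ possible cutoffs, and use (4.16). The following event is then likely:
$$\hat J\le q/c+3q/L,\qquad F_{\hat J}\le2\varepsilon/L^2,\qquad t'\sup\Delta^2\le1. \tag{4.17}$$

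Since always $1/e\le\lambda\le CL$, it follows that $\mathbb E\lambda\le\Psi(1/(c\kappa))+o(1)$. By (4.8), Lemma 4(iii) and (4.16), the mean length of step 2 is at most
$$\mathbb E\big\{(\lambda/\varepsilon+1)(2K^2+t^*\|\Delta\|^2+\kappa\sigma^2\ln t^*+C)\big\}\le\ell\,\Psi(1/(c\kappa))(1+o(1)).$$
Steps 1 and 4 use $o(\ell)$ observations. By Theorem 2, the fallback has mean length at most $L^C\ell$. So it suffices to prove that $\bar m$ is likely to be reported.

By Lemma 4(i), a probe is an alarm with conditional probability at most
$$4K^{-2}\tau^{-2}\,\mathbb E\bar Z_{t^*}^4\le CK^{-2}\tau^{-2}\{\Delta^4+(t^*)^{-2}\}.$$
By (4.16) the expected number of alarms is at most $L^Cq^{-1/2}$. The absence of alarms is thus likely.

To study the least squares fit, condition on step 1 and assume (4.17). Put $n:=\lambda\ell$. Let $X_i$ be the point of the $i$th probe and $N_i\le t'$ the number of its responses that are kept. By (4.8) and Lemma 4(iii), uniformly in $x$,
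$$M\,\mathbb E(N_i\mid X_i=x)=n\,(1+O(L^{-2})). \tag{4.18}$$

Write $\Phi_J:=(\varphi_0,\dots,\varphi_{J-1})^\top$ and $\Gamma:=\sum_iN_i\Phi_D(X_i)\Phi_D(X_i)^\top$. By (4.18), all eigenvalues of $\mathbb E\Gamma$ are $n(1+O(L^{-2}))$. The expected squared Frobenius norm of $\Gamma-\mathbb E\Gamma$ is at most $CD^2t'n\le L^Cq^{-3}n^2$. It is therefore likely that all eigenvalues of $\Gamma$ are $n(1+O(L^{-2}))$.

The noise enters the normal equations through
$$\chi:=\sum_i\chi_i,\qquad\chi_i:=\sigma\,\Phi_{\hat J}(X_i)\sum_{l\le N_i}\xi_{il}.$$
The $\chi_i$ are iid, and each $N_i$ is a bounded stopping time. Wald's identities and (4.18) show that $\chi$ has mean zero and that its covariance matrix has eigenvalues $\sigma^2n(1+O(L^{-2}))$. The Burkholder–Davis–Gundy inequality gives $\mathbb E(\sum_{l\le N_i}\xi_{il})^4\le C\,\mathbb EN_i^2\le Ct'\,\mathbb EN_i$. Hence
$$\operatorname{Var}|\chi|^2\le C(\hat J^2t'n+\hat Jn^2).$$
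Since $\hat J\ge q/L$, it is likely that $|\chi|^2\le\sigma^2\hat Jn(1+CL^{-2})$. The noise part of $\check m$ then has squared norm at most
$$(1+CL^{-2})\,\sigma^2\hat J/n=(1+CL^{-2})\,\rho\varepsilon .$$

The rest of $\check m-\Pi_{\hat J}m$ is the least squares fit to $m-\Pi_{\hat J}m$. Fitting does not increase the empirical norm. By (4.17) and the bounds on $\Gamma$, both this fit and $m-\Pi_{\hat J}m$ have $L_2$ norm at most $C\sqrt\varepsilon/L$.

The truncation in step 3 is a contraction, so
$$|\bar m-m|\le|\check m-m|+|\Delta|\,I(|\Delta|>\tau/L).$$
By (4.16) the last term has expected squared norm at most $L^Cq^{-1/2}\varepsilon$. Altogether it is likely that $\|\bar m-m\|\le\sqrt\varepsilon\,(\sqrt\rho+C/L)$. By (4.14) we then have $\bar S\le(\rho+C/L)\varepsilon$, and Chebyshev's inequality shows that the check in step 5 is likely to be passed.

This proves the upper bound, and Theorem 1(ii) gives the matching lower bound. Theorem 3 is proved. ∎

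**Proof of Corollary 1.** Run $\lceil K^2\varepsilon^{-1}\ln(1/\beta)\rceil$ probes of $\tilde m=0$, and reject if any is positive. By Lemma 4 the level is $O(L^{-2})$, and under the alternative the probability of acceptance is at most $\beta+o(1)$. By (4.8) the mean length under $m=0$ is $\ell\ln(1/\beta)(1+o(1))$.

Conversely, suppose that $\mathbb E_0T\le\lambda\ell$. Abort the test as in the proof of Theorem 1, and take $m_0=0$ and $h>1$. Since $Hp\to\infty$, we have $\|g\|^2\ge\varepsilon$ with probability $1-o(1)$. Acceptance without abortion then has probability $1-o(1)$ under $P_0$, and at most $\beta+o(1)$ under $P_\delta$. By the data processing inequality, $\mathcal K_\delta\ge\ln(1/\beta)-o(1)$. Lemma 2 gives $h\lambda\ge\ln(1/\beta)$, and we let $h\to1$. ∎

## 5 Conclusion

In a controlled experiment an assigned MISE can be guaranteed without any assumption on the shape of the regression. The cost is governed by the single quantity $\ell$. If the oracle needs more than $\ell$ observations, the guarantee is asymptotically free. If the oracle needs fewer, the least mean stopping time is $\ell\exp(n^*/\ell-1)$. The boundary between the two regimes lies inside the scale of univariate analytic classes, at $c=\sqrt{\pi e/2}$.

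The results depend on the ability to repeat a design point, and the negative results for independent predictors remain in force. They are also asymptotic. The remainder terms decay slowly, and the auxiliary sequences were chosen for the proofs and not for small samples.

Several questions remain open. For $k=1$ we use one procedure for Sobolev classes and another for analytic classes, and we do not know whether a single procedure is sharp for both. The critical case with a nonconstant scale function is unsolved. There, estimation favors a design proportional to $\sigma$ (Efromovich 2007), while probes allocate observations in proportion to $\sigma^2$. It would also be useful to remove the symmetry of the errors, which is needed only to truncate residuals, and to find how fast the number of stages must grow to reach the order $\ell$.

## References

Berman, P., Raskhodnikova, S. and Yaroslavtsev, G. (2014). $L_p$-Testing, *Proceedings of the 46th ACM Symposium on Theory of Computing*: 164-173.

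Breiman, L. (1967). First Exit Times from a Square Root Boundary, *Proceedings of the Fifth Berkeley Symposium* 2(2): 9-16.

Bull, A. D. and Nickl, R. (2013). Adaptive Confidence Sets in $L^2$, *Probability Theory and Related Fields* 156: 889-919.

Cai, T. T. and Low, M. G. (2006). Adaptive Confidence Balls, *Annals of Statistics* 34: 202-228.

Carpentier, A., Klopp, O., Löffler, M. and Nickl, R. (2018). Adaptive Confidence Sets for Matrix Completion, *Bernoulli* 24: 2429-2460.

Efromovich, S. (1995). Sequential Nonparametric Estimation with Assigned Risk, *Annals of Statistics* 23: 1376-1392.

Efromovich, S. (2007). Sequential Design and Estimation in Heteroscedastic Nonparametric Regression, *Sequential Analysis* 26: 3-25.

Efromovich, S. (2022). Sequential Nonparametric Estimation of Controlled Multivariate Regression, *Sequential Analysis* 41.

Goldreich, O. (2017). *Introduction to Property Testing*, Cambridge: Cambridge University Press.

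Jamieson, K., Haas, D. and Recht, B. (2016). On the Detection of Mixture Distributions with Applications to the Most Biased Coin Problem, arXiv:1603.08037.

Łatuszyński, K., Kosmidis, I., Papaspiliopoulos, O. and Roberts, G. O. (2011). Simulating Events of Unknown Probabilities via Reverse Time Martingales, *Random Structures and Algorithms* 38: 441-452.

Lee, J. C. H. and Valiant, P. (2021). Uncertainty about Uncertainty: Optimal Adaptive Algorithms for Estimating Mixtures of Unknown Coins, *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

Lee, Y. and Barber, R. F. (2021). Distribution-Free Inference for Regression: Discrete, Continuous, and in Between, *Advances in Neural Information Processing Systems* 34.

Li, K.-C. (1989). Honest Confidence Regions for Nonparametric Regression, *Annals of Statistics* 17: 1001-1008.

Nacu, Ş. and Peres, Y. (2005). Fast Simulation of New Coins from Old, *Annals of Applied Probability* 15: 93-115.

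Pinsker, M. S. (1980). Optimal Filtering of Square Integrable Signals in Gaussian White Noise, *Problems of Information Transmission* 16: 52-68.

Robins, J. and van der Vaart, A. (2006). Adaptive Nonparametric Confidence Sets, *Annals of Statistics* 34: 229-253.

Shepp, L. A. (1969). Explicit Solutions to Some Problems of Optimal Stopping, *Annals of Mathematical Statistics* 40: 993-1010.

Stein, C. (1945). A Two-Sample Test for a Linear Hypothesis Whose Power Is Independent of the Variance, *Annals of Mathematical Statistics* 16: 243-258.

Wald, A. (1947). *Sequential Analysis*, New York: Wiley.

Wang, Y., Baharav, T., Han, Y., Jiao, J. and Tse, D. (2022). Beyond the Best: Estimating Distribution Functionals in Infinite-Armed Bandits, arXiv:2211.01743.
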